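# The Exact Recovery Threshold of Schatten-$p$ Quasi-Norm Minimization for Square Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many Gaussian measurements Schatten-$p$ quasi-norm minimization needs in order to recover all $n\times n$ matrices of rank at most $r$, for every $p\in(0,1)$ and every $r=o(n)$. There is a sharp transition at $\kappa_p(r)n$ measurements, where $\kappa_p(r)$ is given by a deterministic variational problem built from one scalar differential equation. As $r$ grows, $\kappa_p(r)/r$ tends to a constant $c_p$. This constant is strictly increasing in $p$ and tends to the injectivity limit $4$ as $p\to0$. The main step is an exact asymptotic formula for the smallest residual of a Gaussian operator on the matrices with prescribed singular values.

## 1. Introduction

Given a linear operator $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$ and measurements $b$, affine rank minimization looks for a matrix of least rank with $\mathcal A(X)=b$. The problem arises in matrix completion, system identification and quantum tomography, and it is intractable in general [1]. It is commonly replaced by

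$$\min_X\ \|X\|_p^p=\sum_i s_i(X)^p\quad\text{subject to}\quad\mathcal A(X)=b,\tag{1}$$

where $s_1(X)\ge s_2(X)\ge\cdots$ are the singular values. The case $p=1$ is nuclear norm minimization (NNM), and the case $0<p<1$ is Schatten-$p$ quasi-norm minimization ($p$SNM).

Malek-Mohammadi, Babaie-Zadeh and Skoglund [2] set out to explain why $p$SNM does better than NNM in experiments. They showed that (1) recovers every matrix of rank at most $r$ if

$$\sum_{i\le r}s_i(W)^p<\sum_{i>r}s_i(W)^p\qquad\text{for all }W\in\ker\mathcal A\setminus\{0\}.\tag{2}$$

The condition is also necessary [3], and the singular value inequality behind it is proved in [4, 5]. If $r_p^*(\mathcal A)$ denotes the largest such $r$, it follows that $r_p^*(\mathcal A)\ge r_1^*(\mathcal A)$ [2, Proposition 1]. This leaves open the value of $r_p^*(\mathcal A)$, and with it the size of the advantage.

For Gaussian operators, the transition of NNM at a single fixed matrix is known exactly, by arguments that rest on convexity [6]. For uniform recovery, Gordon's escape theorem [7] gives sufficient conditions [8, 9]; at $p=1$ and low rank this method gives $16rn$ measurements. Restricted isometry gives further sufficient conditions for $p<1$ [2, 4], and rank minimization itself succeeds with about $4rn$ measurements [10]. The singular values that occur in a random subspace have been described when the number of rows stays bounded [11]. To our knowledge, no exact threshold was known for $p$SNM on square matrices.

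We find this threshold for all $p\in(0,1)$ and all $r=o(n)$. The proof has three parts.

- Gordon's inequality is strengthened by replacing the Gaussian width with a family of widths. The strengthened bound is tight for high Cartesian powers of a set.
- The matrices with prescribed singular values contain a non-contracted copy of a Cartesian power of a set of small positive semidefinite matrices.
- At low rank, the widths of both sets are governed by the same scalar control problem, so the two bounds meet.

The first part uses tools from spin glass theory: Guerra's interpolation [12], the Aizenman–Sims–Starr scheme [13], Panchenko's ultrametricity and synchronization [14, 15], and Mourrat's use of cascade fields as parameters [16]. Stojnic [17] introduced the one-level improvement of Gordon's bound and has proposed multilevel versions. A Parisi-type formula for a related projection problem is proposed in [18]. The embedding combines the block convexity of [19] with a symmetrization like the one used for balanced spin glasses in [20]. The treatment of outlying eigenvalues follows the theory of spiked matrices [21].

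Section 2 states the results, Section 3 proves them, and Section 4 concludes.

*Notations:* Throughout, $\mathcal A(X)_j=\langle G_j,X\rangle$, where the $G_j$ have independent $N(0,1)$ entries. A *spectrum* $\sigma$ is a nonzero, nonincreasing, finitely supported sequence of nonnegative numbers. The set of $n\times n$ matrices with singular values $\sigma$ is $\mathcal O(\sigma)$. We write

$$\nu_p(\sigma)=\sum_{i\le r}\sigma_i^p-\sum_{i>r}\sigma_i^p,\qquad \mathcal C_p(r)=\{\sigma:\nu_p(\sigma)\ge0\},\qquad\|\sigma\|_\#=\sqrt r\,\|\sigma\|_2+\|\sigma\|_1 .$$

A spectrum is *normalized* if $\|\sigma\|_2^2=r$. Quantities not declared fixed may depend on $n$, so asymptotic statements are uniform in them. "With high probability" (w.h.p.) means with probability tending to one.

## 2. Main Results

### 2.1. Spectra in a Gaussian null space

**Definition 1.** A *schedule* is a nonnegative, nondecreasing step function $\zeta$ on $[0,1]$. Put $g(t,y)=2/(y+\sqrt{y^2-4t})$ for $y\ge2\sqrt t$, and $g(t,y)=t^{-1/2}$ otherwise. For $x\ge0$, define

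$$\phi_\zeta(x)=\sup_{v:[0,1]\to[0,x]}\Big\{x\,y(1)-\frac12\int_0^1\zeta v^2\,dt\ :\ y'=g(t,y)+\zeta v,\ \ y(0)=0\Big\}.$$

For $\lambda>\int_0^1\zeta$ and $a,R>0$, define

$$I_\zeta(\lambda)=\int_0^1\frac{dt}{\lambda-\int_t^1\zeta},\qquad\omega_\zeta(a,R)=\frac12\min_\lambda\big(\lambda R^2+aI_\zeta(\lambda)\big).$$

Finally, for a spectrum $\sigma$, define

$$e(\sigma,a)=\sup_\zeta\Big(\omega_\zeta(a,\|\sigma\|_2)-\sum_i\phi_\zeta(\sigma_i)\Big)_+,\qquad
\kappa(\sigma)=\inf_\zeta\sup_\lambda\frac{\sum_i\big(2\phi_\zeta(\sigma_i)-\lambda\sigma_i^2\big)}{I_\zeta(\lambda)}.$$

The function $g(t,\cdot)$ is the Stieltjes transform of the semicircle law of variance $t$. One may think of $y$ as an outlying singular value of a matrix Brownian motion, pushed outward at a quadratic cost.

The minimum over $\lambda$ is attained, because $I_\zeta$ is convex with slope $-\infty$ at the left endpoint. Hence $e(\sigma,a)=0$ for $a<\kappa(\sigma)$ and $e(\sigma,a)>0$ for $a>\kappa(\sigma)$. Rescaling $\zeta$, $v$ and $\lambda$ shows that $e$ and $\kappa$ are homogeneous in $\sigma$, of degrees one and zero.

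**Theorem 1.** *Fix an integer $N\ge1$. Let $r=o(n)$, $r/N\le a\le Nr$ and $m=\lfloor an\rfloor$. If $\sigma$ is normalized and has at most $Nr$ nonzero entries, then*

$$\mathbb E\min_{W\in\mathcal O(\sigma)}\|\mathcal A(W)\|_2=\sqrt n\,\big(e(\sigma,a)+o(r)\big).$$

Thus $\kappa(\sigma)n$ is the number of measurements at which the spectrum $\sigma$ ceases to occur, even approximately, in the null space. The following bounds locate it.

**Proposition 1.** *Every spectrum satisfies $2\|\sigma\|_1^2/\|\sigma\|_2^2\le\kappa(\sigma)\le4\|\sigma\|_1^2/\|\sigma\|_2^2$.*

The upper bound comes from $\zeta=0$ and is the one given by Gordon's theorem.

### 2.2. Recovery thresholds

Put

$$\kappa_p(r)=\sup_{\sigma\in\mathcal C_p(r)}\kappa(\sigma).$$

**Theorem 2.** *Fix $p\in(0,1)$ and $\epsilon>0$, and let $1\le r=o(n)$.*

- *If $m\ge(1+\epsilon)\kappa_p(r)n$, then w.h.p. every matrix of rank at most $r$ is the unique solution of (1) for its own measurements.*
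- *If $m\le(1-\epsilon)\kappa_p(r)n$, then w.h.p. some matrix of rank at most $r$ is not a solution of (1) for its own measurements.*

This determines the quantity $r_p^*(\mathcal A)$ of [2] and makes the comparison with NNM strict.

**Corollary 1.** *For $p\in(0,1)$, the limit $c_p=\lim_r\kappa_p(r)/r$ exists and lies in $(4,16]$. It is strictly increasing in $p$, and $c_p\to4$ as $p\to0$. If $m/n\to\infty$ and $m=o(n^2)$, then in probability*

$$r_p^*(\mathcal A)=(1+o(1))\frac{m}{c_p\,n}.$$

*In particular, there is $\epsilon_p>0$ such that $r_p^*(\mathcal A)\ge(1+\epsilon_p)\,r_1^*(\mathcal A)$ w.h.p.*

By contrast, Gordon's bound is at least $8rn$ for every $p$, because $\mathcal C_p(r)$ contains the spectrum with $2r$ equal entries.

## 3. Proofs of results

### 3.1. Preliminaries

We use three standard facts without further comment.

First, for a Gaussian matrix $A$ and a set $K$ of unit vectors, $\min_{x\in K}\|Ax\|$ is $1$-Lipschitz in $A$ and so has Gaussian concentration.

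Second, the matrices of rank at most $d$ and unit Frobenius norm have an $\eta$-net with at most $(9/\eta)^{(2n+1)d}$ points [22].

Third, if $m\le Nrn$, then w.h.p.

$$\|\mathcal A(Y)\|_2\le C_N\sqrt n\,\|s(Y)\|_\#\qquad\text{for all }Y.\tag{3}$$

Indeed, the net gives $\|\mathcal A(Y)\|_2\le C_N\sqrt{rn}\|Y\|_F$ for all $Y$ of rank at most $r$. A general $Y$ is then split into consecutive groups of $r$ singular values.

**Lemma 1** ([4, 5])**.** *For $0<p\le1$, $\ \sum_i|s_i(X)^p-s_i(Y)^p|\le\|X-Y\|_p^p$.*

For a nondecreasing input $\psi\ge0$, consider the equation $y(t)=\psi(t)+\int_0^tg(t',y(t'))\,dt'$. It has a unique solution, because $g$ is continuous, nonincreasing in $y$ and at most $t^{-1/2}$. The solution satisfies $y\ge2\sqrt t$.

We call a jump of $\psi$ a *kick*. Where $\psi$ is constant, $y$ follows the *free flow*

$$x+\frac tx\ \longmapsto\ x'+\frac{t+\tau}{x'},\qquad x\ge\sqrt t,\quad x'=\max(x,\sqrt{t+\tau}),\tag{4}$$

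from time $t$ to time $t+\tau$ (at $t=0$ the left side is $x$). This map is nondecreasing and $1$-Lipschitz.

**Lemma 2.** *Inputs that differ by at most $\delta$ give solutions that differ by at most $2\delta$. Moreover,*

$$|\phi_\zeta(x)-\phi_{\zeta'}(x)|\le3x^2\|\zeta-\zeta'\|_{L^1},\qquad|\omega_\zeta(a,R)-\omega_{\zeta'}(a,R)|\le R^2\|\zeta-\zeta'\|_{L^1}.$$

*Proof.* Wherever $(y-\psi)-(\tilde y-\tilde\psi)$ exceeds $\delta$, we have $y>\tilde y$, so this difference is nonincreasing there. Hence it never exceeds $\delta$. For $\phi$, use the same control with both schedules. For $\omega$, increase $\lambda$ by $\|\zeta-\zeta'\|_{L^1}$. ∎

Schedules bounded by a given $\Gamma$ can be approximated from below in $L^1$, to any given accuracy, by a finite family. By Lemma 2, it will therefore suffice to prove asymptotic bounds for one fixed schedule at a time.

**Definition 2.** Let $K$ be a compact set of unit vectors, let $h_K(B)=\max_{x\in K}\langle B,x\rangle$, and let $M>0$. With $G$ standard Gaussian, put

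$$\mathcal T_{\zeta,\tau}f(B)=\frac1{\zeta M}\log\mathbb E\exp\big(\zeta Mf(B+\sqrt{\tau/M}\,G)\big),$$

which is read as a plain expectation when $\zeta=0$. Suppose a schedule takes the values $\zeta_1\le\dots\le\zeta_J$ on consecutive intervals of lengths $\tau_1,\dots,\tau_J$. The *width of $K$ at scale $M$* is

$$\mathcal W_\zeta(K)=\mathcal T_{\zeta_1,\tau_1}\cdots\mathcal T_{\zeta_J,\tau_J}h_K(0).$$

The width is unchanged by subdividing the intervals, and it is monotone in $\zeta$ and in $K$.

**Cascades.** Fix $k\ge1$ and $0=\xi_0<\xi_1<\dots<\xi_{k+1}=1$. Let $(w_\gamma)_{\gamma\in\mathbb N^k}$ be the Ruelle probability cascade with parameters $\xi_1,\dots,\xi_k$. Let $\ell\in\{0,\dots,k\}$ denote the length of the common prefix of two leaves.

Let $\Omega$ be a finite set, which may depend on $M\to\infty$. A *type* is a map $\iota$ from $\Omega$ to a Euclidean unit sphere, and its *overlap* is $q=\langle\iota(x),\iota(x')\rangle$.

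Fix $\beta>0$. We consider functions $H(x,\gamma)$ that are sums of a fixed number of independent terms of two kinds.

- *Rows of density $\alpha$:* the term $-\frac\beta2\sum_{j\le\Pi}\langle G_j,\iota(x)\rangle^2$, where $\Pi$ is Poisson with mean $\alpha M$.
- *A field with profile $0\le z_0\le\dots\le z_k$:* the term $\sqrt M\sum_{l=0}^k\sqrt{z_l-z_{l-1}}\,\langle G_{\gamma|l},\iota(x)\rangle-Mz_k/2$. Here $z_{-1}=0$, and $\gamma|l$ is the prefix of length $l$.

All the vectors $G$ are independent and standard Gaussian. The *free energy* is

$$\Phi=M^{-1}\,\mathbb E\log\sum_{x,\gamma}w_\gamma e^{H(x,\gamma)}.$$

We treat $q$ and $\ell$ as random variables by drawing two samples from the Gibbs measure and averaging over the disorder. Gaussian integration by parts gives, for a field,

$$\partial\Phi/\partial z_l=-\tfrac12\,\mathbb E[q\,1_{\ell=l}].\tag{5}$$

By Jensen's inequality, one additional row changes the logarithm by $O(1)$ in $L^2$. So $\Pi$ can be replaced by any deterministic number $(\alpha+o(1))M$ at a cost $o(1)$ in $\Phi$.

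We need the following published facts.

**(F1)** [14, Sections 2.3 and 4.1]. Let $X_\gamma$ be a function, with a finite exponential moment, of independent marks on the path to $\gamma$, identically distributed within each level. Then $\mathbb E\log\sum w_\gamma e^{X_\gamma}$ is computed by applying $X\mapsto\xi_l^{-1}\log\mathbb E_le^{\xi_lX}$ for $l=k,\dots,1$ and then averaging over the root mark. Given the root mark, the logarithm has $O(1)$ fluctuations. Under the tilted weights, $\mathbb P(\ell=l)=\xi_{l+1}-\xi_l$.

**(F2)** [14, Theorem 3.2; 15]. Let $P_j(x,\gamma)$ be independent centered Gaussian processes whose covariances run through the monomials in the overlaps and $\ell/k$. Add the *perturbation* $M^{1/3}\sum_j2^{-j}u_jP_j$ to $H$, with $u_j$ independent and uniform on $[1,2]$. Suppose the logarithm has $L^1$ fluctuations $o(M^{2/3})$, uniformly for $u\in[0,3]^{\mathbb N}$. Then the Ghirlanda–Guerra identities hold asymptotically, in mean over $u$.

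These identities concern the vector $Q_{ij}$ of all overlaps of samples $i$ and $j$, including $\ell$. They say that, given $(Q_{ij})_{i,j\le s}$, the law of $Q_{1,s+1}$ is $\frac1s\big(\mathrm{Law}(Q_{12})+\sum_{j=2}^s\delta_{Q_{1j}}\big)$.

**(F3)** [14, Section 2.4]. A bounded exchangeable Gram array $(q_{ij})$ that satisfies these identities is nonnegative and ultrametric: $q_{23}\ge\min(q_{12},q_{13})$. Its off-diagonal law is the limit of the laws of cascade arrays $(\rho_{\ell_{ij}})$, with $\rho$ nonnegative and nondecreasing, whenever the laws of $\rho_\ell$ converge to that of $q_{12}$.

For $c>0$ and a random variable $q\in[-1,1]$, define a functional of Crisanti–Sommers form and its derivative:

$$\chi(t)=c+1-\mathbb E\max(t,q),\qquad\mathcal J(c,q)=\int_0^1\frac{dt}{\chi(t)},\qquad V_q(x)=\int_0^{x_+}\frac{dt}{\chi(t)^2}.$$

Write $\mathcal J(q)=\mathcal J(1/\beta,q)$. Let $\mathcal R$ be the set of nondecreasing vectors in $[0,1]^{k+1}$.

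**Lemma 3.** *The perturbation changes $\Phi$ by $o(1)$, uniformly in $u$. With it, the following hold in mean over $u$, uniformly over bounded densities and profiles that do not depend on $u$.*

*(i) For rows with overlap $q$, $\ \partial\Phi/\partial\alpha=-\frac12\mathcal J(q)+o(1)$.*

*(ii) Suppose $\xi_l=l/(k+1)$, and put $\pi_l=\mathbb E[q\mid\ell=l]$. Then $\mathbb E|q-\pi_\ell|\le1/k+o(1)$ and $\operatorname{dist}(\pi,\mathcal R)=o(1)$.*

*Proof.* The perturbation has variance $O(M^{2/3})$, which gives the first assertion. By (F1) and the Gaussian and Poisson Poincaré inequalities, the logarithm has fluctuations $O(\sqrt M)$. So (F2) applies. Arguing by contradiction along a subsequence, we may choose $u=u_M$ so that the overlap arrays converge to an array satisfying the identities.

(i) The derivative equals $\mathbb E\log S$, where $S$ is the Gibbs average of $e^{-\beta\langle G,\iota(x)\rangle^2/2}$ for a fresh $G$. The $s$th moment of $S\in(0,1]$ is $\mathbb E\det\big(I+\beta(q_{ij})_{i,j\le s}\big)^{-1/2}$, and $\log S$ is bounded in $L^2$. Thus $\mathbb E\log S$ is continuous in the law of the array.

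By (F3), it suffices to evaluate it on a cascade array with unit diagonal. There $-\chi'=\xi_l$ on $[\rho_{l-1},\rho_l)$, with $\rho_{-1}=0$ and $\rho_{k+1}=1$. Apply (F1), starting from $-\beta y^2/2$ and using

$$\frac1\xi\log\mathbb E\,e^{-\xi(y+\sqrt\tau G)^2/(2\chi)}=-\frac{y^2}{2(\chi+\xi\tau)}-\frac12\int_0^\tau\frac{dt}{\chi+\xi t}.$$

The result is $-\frac12\mathcal J(\rho_\ell)$.

(ii) We use the argument of [15]. Suppose the limiting support of $(q,\ell)$ contains $(x,l)$ and $(x',l')$ with $x<x'$ and $l>l'$. By the identities, with positive probability the pair of samples $1,2$ is near the first point and the pair $1,3$ is near the second. Ultrametricity of $q$ and of $\ell$ puts the pair $2,3$ near $(x,l')$. This contradicts ultrametricity of $q+\ell$.

Hence the conditional laws of $q$ given $\ell$ live on ordered subintervals of $[0,1]$. Each value of $\ell$ has probability $1/(k+1)$, and (ii) follows. ∎

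From now on, free energies are differentiated in their perturbed form, and the results are averaged over $u$.

**Lemma 4.** *For jointly distributed $q,q'\in[-1,1]$, with $V_q$ formed from $(c,q)$,*

$$\mathcal J(c',q')\ge\mathcal J(c,q)+\mathbb E[V_q(q)(q'-q)]-V_q(1)(c'-c).\tag{6}$$

*If $c'=c$, the two sides differ by at most $C_c\,\mathbb E(q'-q)^2$, and*

$$|\mathcal J(c,q')-\mathcal J(c,q)|+\mathbb E|V_{q'}(q')-V_q(q)|\le C_c\,\mathbb E|q'-q|.$$

*If $1-q'\ge\theta(1-q)$ with $0<\theta\le1$, then $\theta\mathcal J(c,q')\le\mathcal J(c,q)$.*

*Proof.* Let $\tilde\chi$ be formed from $(c',q')$. Integrate the identity

$$\frac1{\tilde\chi}-\frac1\chi=\frac{\chi-\tilde\chi}{\chi^2}+\frac{(\chi-\tilde\chi)^2}{\chi^2\tilde\chi}.$$

The first term gives $(c-c')V_q(1)+\mathbb E[\Theta(q')-\Theta(q)]$, where $\Theta(x)=\int_0^1\max(t,x)\chi^{-2}dt$. Here $\Theta'=V_q$ and $0\le\Theta''\le c^{-2}$. When $c'=c$, we also have $|\chi-\tilde\chi|\le\mathbb E|q-q'|$. These facts give all assertions but the last. For the last, $\chi=c+\mathbb E\min(1-t,1-q)$ shows that $\tilde\chi\ge\theta\chi$. ∎

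The next lemma is the strengthened escape theorem, together with its converse for Cartesian powers.

**Lemma 5.** *Fix $N$ and $C_0$. Let $K$ be a set of at most $e^{C_0M}$ unit vectors, let $\alpha\in[1/N,N]$, and put $\Delta_\zeta=\omega_\zeta(\alpha,1)-\mathcal W_\zeta(K)$. Below, $A$ is a standard Gaussian matrix.*

*(a) If $A$ has $(\alpha+o(1))M$ rows, then for every fixed schedule,*

$$\mathbb E\min_{x\in K}\|Ax\|\ge\sqrt M(\Delta_\zeta-o(1)).$$

*(b) Fix $\epsilon>0$ and $\theta\in(0,1]$, and put $\Gamma=2\sqrt N(C_0+2)/\epsilon^2$. Fix $L$ sufficiently large in terms of $N$, $C_0$ and $\epsilon$. Suppose $\iota$ maps $K^L$ into a unit sphere and*

$$\|\iota(x)-\iota(x')\|^2\ge\frac\theta L\sum_{j=1}^L\|x_j-x_j'\|^2.\tag{7}$$

*If $A$ has $(\theta\alpha+o(1))LM$ rows, then for large $M$,*

$$\mathbb E\min_{x\in K^L}\|A\iota(x)\|\le\sqrt{LM}\,\Big(\sup_{\zeta\le\Gamma}(\Delta_\zeta)_++\epsilon\Big).$$

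*Proof.* **Step 1: an identity.** Let $\Psi(z)$ be the free energy on $K$ with a single field $z$. Given $c>0$ and $\rho\in\mathcal R$, form $\chi$ and $V$ from $(c,\rho_\ell)$, and let $\mu(t)=\mathbb P(\rho_\ell\le t)=-\chi'(t)$. Set

$$\hat z_l=\alpha V(\rho_l),\qquad T=\alpha V(1),\qquad\zeta\big(\alpha V(t)/T\big)=\sqrt T\mu(t),$$

$$\mathcal P(c,\rho)=\Psi(\hat z)+\tfrac12\mathbb E[\hat z_\ell\rho_\ell]-\tfrac\alpha2\mathcal J(c,\rho_\ell).$$

Then $\zeta$ is a schedule with $\zeta\le\sqrt T\le\sqrt\alpha/c$. We claim that

$$0\le\mathcal P(c,\rho)-\Big(\frac{Tc}2-\sqrt T\Delta_\zeta\Big)\le C_0.\tag{8}$$

Apply (F1) to $\Psi(\hat z)$, and append a last Gaussian step of variance $T-\hat z_k$ with exponent $1$. That step adds exactly $(T-\hat z_k)/2$. Replacing the sum over $K$ by a maximum gives

$$0\le\Psi(\hat z)+T/2-\sqrt T\,\mathcal W_\zeta(K)\le C_0.$$

Integration by parts gives

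$$T-\mathbb E[\hat z_\ell\rho_\ell]=\alpha\int_0^1\mu\,(V+t\chi^{-2})\,dt=(\alpha\mathcal J-Tc)+(\alpha/c-\alpha\mathcal J)=\alpha/c-Tc.$$

Now take $\lambda=\alpha/(c\sqrt T)$ and substitute $s=\alpha V(t)/T$. Then $\Lambda(s):=\lambda-\int_s^1\zeta$ equals $\alpha/(\sqrt T\chi(t))$. It follows that $\alpha\int\Lambda^{-2}ds=1$, so $\lambda$ is the minimizer in $\omega_\zeta(\alpha,1)$. The same substitution gives $2\sqrt T\,\omega_\zeta(\alpha,1)=\alpha/c+\alpha\mathcal J$. These relations prove (8).

Conversely, every pair $(T,\zeta)$ with $\max\zeta<\sqrt T$ arises in this way. Take the minimizing $\lambda$ and put $t(s)=\alpha\int_0^s\Lambda^{-2}$. Then set $\mu(t(s))=\zeta(s)/\sqrt T$ for $s<1$ and $c=\alpha/(\lambda\sqrt T)$. Any cascade whose parameters include the nonzero values of $\zeta/\sqrt T$ realizes this $\mu$.

**Step 2: proof of (a).** Passing to a subsequence, assume $\Delta_\zeta\to\Delta>0$. For large $\beta$, take $\sqrt T=\beta\Delta$ and the corresponding $(c,\rho)$.

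Interpolate with rows of density $s\alpha$ and the field $(1-s)\hat z$. By (5), Lemma 3 and (6), the derivative in $s$ is, up to $o(1)$,

$$\tfrac12\mathbb E[\hat z_\ell q]-\tfrac\alpha2\mathcal J(q)\ \le\ \tfrac12\mathbb E[\hat z_\ell\rho_\ell]-\tfrac\alpha2\mathcal J(c,\rho_\ell)+\tfrac T2(\beta^{-1}-c).$$

By (8), the free energy at $s=1$ is at most $C_0-\beta\Delta^2/2+o(1)$. It is also at least $-\frac{\beta}{2M}\mathbb E\min_K\|Ax\|^2-o(1)$. Since $\beta$ is arbitrary and the minimum has variance at most $1$, part (a) follows.

**Step 3: Cartesian powers.** Now take $\beta=2(C_0+2)/\epsilon^2$, $c=1/\beta$ and $\xi_l=l/(k+1)$. Let $D=\sup_{\zeta\le\Gamma}(\Delta_\zeta)_+$. By (8), $\mathcal P(c,\rho)\ge-\beta D^2/2$ for every $\rho$. Constants $C$ in this step depend only on $N$ and $\beta$.

On $K^L$, let $\iota_L(x)=L^{-1/2}(x_1,\dots,x_L)$. Let $F_L(z)$ be the free energy with rows of type $\iota_L$ and density $\alpha L$, together with an independent field $z$ on each factor. We claim that for large fixed $L$,

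$$F_L(0)\ge-L(\beta D^2/2+1)-o(1).\tag{9}$$

Take $z_l=\sum_{j\le l}b_j^2$, with $b$ uniform on $[\eta,2\eta]^{k+1}$. Let $\pi^0$ be the vector of conditional means, given $\ell$, of the overlap of $\iota_L$ in the unperturbed system $F_L(z)$. Let $\rho$ be the Euclidean projection of $\pi^0$ onto $\mathcal R$, and form $\hat z$ as in Step 1.

For $s\in[0,1]$, consider the system on $K^{L+1}$ with

- rows of type $\iota_L$ and density $(1-s)\alpha L$,
- rows of type $\iota_{L+1}$ and density $s\alpha(L+1)$,
- the field $z$ on each of the first $L$ factors, and the field $z+(1-s)\hat z$ on the last.

By (F1), its free energy is $F_L(z)+\Psi(z+\hat z)$ at $s=0$. At $s=1$ it is $F_{L+1}(z)$.

Let $q$ be the overlap of $\iota_L$ and $q'$ that of the last factor. The overlap of $\iota_{L+1}$ is $q+(q'-q)/(L+1)$. By Lemmas 3 and 4, the derivative in $s$ equals

$$-\tfrac\alpha2\mathcal J(q)-\tfrac\alpha2\mathbb E[V_q(q)(q'-q)]+\tfrac12\mathbb E[\hat z_\ell q']+O(1/L)+o(1).\tag{10}$$

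By Lemma 4 again, this is at least

$$\mathcal P(c,\rho)-\Psi(\hat z)-C\,\mathbb E|q-\rho_\ell|-C/L-o(1).\tag{11}$$

It remains to bound $\mathbb E|q-\rho_\ell|$. Freeze the field on the last factor, and vary $b$ on the first $L$ factors only. Let $f_s(b)$ be the perturbed free energy divided by $L$, plus $z_k/2$. Let $f(b)=F_L(z)/L+z_k/2$.

Both functions are convex in $b$. Formula (10) holds for every $b$ and is bounded by $C+o(1)$. Hence, for large $M$, the difference $f_s-f$ is within $C/L$ of a constant on bounded sets, uniformly in $s$ and $u$. Convexity then gives, for $\delta>0$,

$$|\partial_jf_s(b)-\partial_jf(b)|\le\partial_jf(b+\delta\mathbf e_j)-\partial_jf(b-\delta\mathbf e_j)+\frac{C}{L\delta}.$$

With $\delta=L^{-1/2}$, the right side has mean $O_{k,\eta}(L^{-1/2})$ over $b$.

By (5), $\partial_jf_s=b_j\big(1-\frac1{k+1}\sum_{l\ge j}\pi_l\big)$, where $\pi$ is the vector of conditional means of $q$. The same formula links $f$ and $\pi^0$. So $\|\pi-\pi^0\|$ has mean $O_{k,\eta}(L^{-1/2})$. By Lemma 3(ii), $\mathbb E|q-\rho_\ell|$ has mean at most $1/k+O_{k,\eta}(L^{-1/2})+o(1)$.

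Integrate (11) over $s$, and note that $\Psi(z+\hat z)\ge\Psi(\hat z)-z_k/2$ by (5). This gives

$$\mathbb E_b\big[F_{L+1}(z)-F_L(z)\big]\ge-\frac{\beta D^2}2-2(k+1)\eta^2-\frac Ck-O_{k,\eta}(L^{-1/2})-o(1).$$

Also $F_1(0)\ge-C$ and $|F_L(z)-F_L(0)|\le Lz_k/2$. Sum the increments, choosing first $k$ large, then $\eta$ small, then $L$ large. This proves (9).

**Step 4: proof of (b).** Interpolate between rows of type $\iota_L$ with density $\alpha L$ and rows of type $\iota$ with density $\theta\alpha L$. By (7), their overlaps satisfy $1-q'\ge\theta(1-q)$. The derivative is $\frac{\alpha L}2(\mathcal J(q)-\theta\mathcal J(q'))+o(1)$, and its main term is nonnegative by Lemma 4. Therefore

$$LC_0-\frac\beta{2M}\,\mathbb E\min\|A\iota(x)\|^2\ge-L(\beta D^2/2+1)-o(1).$$

By the choice of $\beta$, this gives $\mathbb E\min\|A\iota(x)\|^2\le LM(D^2+\epsilon^2)$ for large $M$. ∎

We next estimate the widths of the two matrix sets that will be compared.

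**Lemma 6.** *Fix $N$ and a schedule $\zeta\le\Gamma$. Let $\sigma$ be normalized, with at most $d=Nr$ nonzero entries.*

*(a) If $r=o(n)$, then at scale $M=rn$,*

$$\mathcal W_\zeta\big(\mathcal O(\sigma)/\sqrt r\big)\le\frac1r\sum_i\phi_\zeta(\sigma_i)+o(1).$$

*(b) Let $r=o(n_0)$. Let $K$ be an $\eta$-net of the set of symmetric $n_0\times n_0$ matrices with eigenvalues $\sigma/\sqrt r$, contained in that set. Then at scale $M=rn_0/2$,*

$$\mathcal W_\zeta(K)\ge\frac1r\sum_i\phi_\zeta(\sigma_i)-C_N(1+\Gamma)\eta-o(1).$$

*Proof.* Subdivide the schedule into finitely many intervals of length at most $\tau^*$. We let $\tau^*\to0$ after the dimension tends to infinity. On intervals with $\zeta_j=0$, all shifts and costs below are zero.

**(a)** After rescaling, $r\mathcal W_\zeta$ is the recursion of Definition 2 at scale $n$, applied to $h(B)=\sum_i\sigma_is_i(B)$. Talagrand's transportation inequality [23] has the dual form

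$$\log\mathbb Ee^{F(G)}\le\mathbb E\sup_x\big(F(G+x)-\|x\|^2/2\big).$$

Applying it at each step gives

$$r\mathcal W_\zeta\le\mathbb E\Big[h(B_J)-\sum_j\frac{\|H_j\|_F^2}{2\zeta_j\tau_j}\Big],\qquad B_j=B_{j-1}+Z_j+H_j,\quad B_0=0.\tag{12}$$

Here $Z_j=\sqrt{\tau_j/n}\,G_j$, and $H_j$ depends on $Z_1,\dots,Z_j$.

All value functions are $\sqrt r$-Lipschitz, so $\|H_j\|_F\le2\Gamma\tau_j\sqrt r$. Recall Mirsky's inequality $\|s(X)-s(Y)\|_2\le\|X-Y\|_F$. Since $r=o(n)$, it shows that the symmetrized empirical singular value law of $B_j$ tends to the semicircle law of variance $t_j=\tau_1+\dots+\tau_j$.

Put $\delta_{ij}=|s_i(B_j)-s_i(B_{j-1}+Z_j)|$, so that $\sum_i\delta_{ij}^2\le\|H_j\|_F^2$. Let $y_i$ start at $0$, follow the free flow, and receive the kick $\delta_{ij}$ at time $t_j$. We show by induction on $j$ that w.h.p. $s_i(B_j)\le y_i(t_j)+o(1)$ for all $i\le d$.

Condition on the past, and write $t=t_{j-1}$ and $\tau=\tau_j$. Let $B'$ be $B_{j-1}$ with its top $i-1$ singular values set to zero. Then $s_i(B_{j-1}+Z_j)\le s_1(B'+Z_j)$. For $b>s_1(B')$, the Sudakov–Fernique inequality with means [24] gives

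$$\mathbb E\,s_1(B'+Z_j)\le\mathbb E\max_{\|u\|=\|v\|=1}\Big[u^TB'v+\sqrt{\tau/n}\,\big(\langle G,u\rangle+\langle G',v\rangle\big)\Big]\le b+\frac\tau n\sum_{l=1}^n\frac b{b^2-s_l(B')^2}.$$

For the second inequality, add $b-\frac b2(\|u\|^2+\|v\|^2)$ and maximize without constraints.

Write $y_i(t)=x+t/x$, and take $b=x'+t/x'+\epsilon$ with $x'$ as in (4). Since $i=o(n)$, the right side is

$$b+\tau g(t,b)+o(1)\le x'+(t+\tau)/x'+\epsilon+o(1).$$

Gaussian concentration and a union bound over $i$ complete the induction.

The exceptional event contributes $o(r)$ to (12), because $h(B_J)/r$ is bounded in $L^2$. Since also $\|\sigma\|_1=O(r)$, we obtain

$$r\mathcal W_\zeta\le\mathbb E\sum_{i\le d}\Big[\sigma_iy_i(1)-\sum_j\frac{\delta_{ij}^2}{2\zeta_j\tau_j}\Big]+o(r).$$

The free flow is $1$-Lipschitz, so truncating $\delta_{ij}$ at $\zeta_j\tau_j\sigma_i$ does not decrease the bracket. Now spread each kick evenly over its interval. This produces an admissible control and changes the input by at most $\Gamma\tau^*\sigma_i$. By Lemma 2, the bracket is at most $\phi_\zeta(\sigma_i)+2\Gamma\tau^*\sigma_i^2$. This proves (a).

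**(b)** We work in the space of symmetric matrices. After the same rescaling, the increments $Z_j$ are GOE matrices with off-diagonal variance $\tau_j/n_0$. Let $H_j$ depend only on $Z_1,\dots,Z_{j-1}$, and put $B_j=B_{j-1}+H_j+Z_j$. A Gaussian shift and Jensen's inequality at each step give

$$r\mathcal W_\zeta(K)\ge\mathbb E\Big[\sqrt r\,h_K(B_J)-\sum_j\frac{\|H_j\|_F^2}{2\zeta_j\tau_j}\Big].\tag{13}$$

Choose nearly optimal controls $v_i$ for $\phi_\zeta(\sigma_i)$. Let $\delta_{ij}$ be the integral of $\zeta v_i$ over the $j$th interval. Let $y_i$ follow the free flow and receive this kick at the start of that interval.

Match the top $d$ eigenvectors $u_i$ of $B_{j-1}$ to the trajectories $y_i$ in order of height, and take $H_j=\sum_i\delta_{ij}u_iu_i^T$. By the Cauchy–Schwarz inequality, the total cost is at most $\frac12\sum_i\int\zeta v_i^2$. The shifts have total rank $o(n_0)$, so the bulk spectrum stays semicircular.

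We claim that w.h.p., after each step, the $i$th eigenvalue is at least the $i$th highest trajectory minus $o(1)$, for all $i\le d$. Kicks preserve this property.

For a noise step from $t$ to $t+\tau$, let $B$ be the current matrix, $y$ the $i$th highest trajectory, and $y'$ its image under (4). If $y'\le2\sqrt{t+\tau}+2\epsilon$, the bulk law gives the claim up to $2\epsilon$.

Otherwise, put $b=y'-\epsilon$, and split $B+Z$ into blocks along the top $i$ eigenvectors of $B$. Discard the $o(n_0)$ eigenvectors of $B_{22}+Z_{22}$ whose eigenvalues exceed $2\sqrt{t+\tau}$, and call the remaining block $S$. This compression can only lower the $i$th eigenvalue. The Schur complement at $b$ is

$$B_{11}+Z_{11}-b+Z_{12}(b-S)^{-1}Z_{21}.$$

Here $Z_{12}$ is independent of $S$, and $i=o(n_0)$. Bernstein's inequality and a net on the sphere of $\mathbb R^i$ give, in operator norm and simultaneously for all $i\le d$,

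$$Z_{11}=o(1),\qquad Z_{12}(b-S)^{-1}Z_{21}=\tau g(t+\tau,b)I+o(1).$$

By (4), $y+\tau g(t+\tau,b)\ge y+\tau g(t+\tau,y')=y'$. So the Schur complement is positive definite, and $B+Z$ has at least $i$ eigenvalues above $b$. This proves the claim.

The support function of the full set of symmetric matrices with eigenvalues $\sigma$ is therefore at least $\sum_i\sigma_iy_i(1)-o(r)$ at $B_J$. Passing to the net loses at most

$$\eta\sqrt r\,\Big(\sqrt{2d}\,s_1\big(\textstyle\sum_j Z_j\big)+\sum_j\|H_j\|_F\Big),$$

which has mean at most $C_N(1+\Gamma)\eta r$. Lemma 2 and (13) finish the proof. ∎

### 3.2. Proofs

*Proof of Theorem 1.* Let $e_\Gamma$ be defined like $e$, but with the supremum restricted to $\zeta\le\Gamma$. Put $\alpha=a/r$, so that $\omega_\zeta(a,\sqrt r)=r\,\omega_\zeta(\alpha,1)$.

Apply Lemma 5(a) and Lemma 6(a) to an arbitrarily fine net of $\mathcal O(\sigma)/\sqrt r$, and use (3) to pass to the whole set. For every fixed $\Gamma$ this gives

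$$\mathbb E\min_{\mathcal O(\sigma)}\|\mathcal A(W)\|_2\ge\sqrt n\,\big(e_\Gamma(\sigma,a)-o(r)\big).\tag{14}$$

For the converse we prove slightly more. Fix $\delta\ge0$, and let $\sigma^\delta$ be $\sigma$ with $\delta$ added to each of its first $r$ entries. We claim that for every $\epsilon>0$ there is $\Gamma=\Gamma(\epsilon,N)$ such that, for $m=\lfloor an/(1+\delta)^2\rfloor$ and large $n$,

$$\mathbb E\min_{\mathcal O(\sigma^\delta)}\|\mathcal A(W)\|_2\le(1+\delta)\sqrt n\,\big(e_\Gamma(\sigma,a)+3\epsilon r\big).\tag{15}$$

The net $K$ of Lemma 6(b) can be chosen with $C_0=O_N(\log(1/\eta))$. Then $\Gamma$ in Lemma 5(b) is $O_N(\epsilon^{-2}\log(1/\eta))$. So we can fix $\eta$ with $C_N(1+\Gamma)\eta\le\epsilon$. Fix a large even $L=2L'$, and put $n_0=\lfloor n/L'\rfloor$. Then $LM=(1+o(1))rn$.

Write each point of $K$ as $U\operatorname{diag}(\sigma)U^T/\sqrt r$, where $U$ has $d=Nr$ orthonormal columns. Given $x\in K^L$ with frames $U_1,\dots,U_L$, form the $n\times d$ orthonormal frames

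$$U=\frac1{\sqrt{L'}}\begin{pmatrix}U_1\\ \vdots\\ U_{L'}\\0\end{pmatrix},\qquad V=\frac1{\sqrt{L'}}\begin{pmatrix}U_{L'+1}\\ \vdots\\ U_L\\0\end{pmatrix}.$$

Put $W(x)=U\operatorname{diag}(\sigma^\delta)V^T\in\mathcal O(\sigma^\delta)$.

For a second point $\tilde x$, let $R=U^T\tilde U$, $S=V^T\tilde V$ and $R_j=U_j^T\tilde U_j$. Define

$$D_\sigma(R)=2\|\sigma\|_2^2-2\sum_{i,l}\sigma_i\sigma_lR_{il}^2=\big\|U\operatorname{diag}(\sigma)U^T-\tilde U\operatorname{diag}(\sigma)\tilde U^T\big\|_F^2.$$

This function is concave in $R$. If the two frames are completed to orthonormal bases with transition matrix $O$, then $D_\sigma(R)=\sum_{i,l\le n}(\sigma_i-\sigma_l)^2O_{il}^2$. Hence $D_{\sigma^\delta}\ge D_\sigma$.

Using $2R_{il}S_{il}\le R_{il}^2+S_{il}^2$, then this monotonicity, and then concavity, we get

$$\|W(x)-W(\tilde x)\|_F^2\ge\frac{D_{\sigma^\delta}(R)+D_{\sigma^\delta}(S)}2\ge\frac1L\sum_jD_\sigma(R_j)=\frac rL\sum_j\|x_j-\tilde x_j\|_F^2.$$

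Since $\|\sigma^\delta\|_2\le(1+\delta)\sqrt r$, the map $\iota=W/\|\sigma^\delta\|_2$ satisfies (7) with $\theta=(1+\delta)^{-2}$. Lemma 5(b) and Lemma 6(b) now give (15).

Finally, take $\delta=0$, and apply (14) and (15) to data $(r,a,\sigma)$ that do not depend on $n$. This gives $e_{\Gamma'}\le e_\Gamma+3\epsilon r$ for every $\Gamma'$. Hence $e\le e_\Gamma+3\epsilon r$ for all admissible data. With this inequality, (14) and (15) prove the theorem. ∎

*Proof of Proposition 1.* For $\zeta=0$ we have $\phi_\zeta(x)=2x$ and $I_\zeta(\lambda)=1/\lambda$. This gives the upper bound.

For the lower bound, fix $\zeta$. For each $\sigma_i>0$, choose $\lambda_i$ so that $\Lambda_i(t)=\lambda_i-\int_t^1\zeta$ is positive and $\int_0^12\Lambda_i^{-2}=\sigma_i^2$. Use the control $v(t)=\big(\int_0^t2\Lambda_i^{-2}\big)^{1/2}$.

The function $R=\Lambda_iv$ solves $R'=1/R+\zeta v$. Since $g(t,y)\ge1/y$ for $y\ge2\sqrt t$, we have $y\ge R$. An integration by parts then gives

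$$2\phi_\zeta(\sigma_i)\ge\lambda_i\sigma_i^2+2\int_0^1\Lambda_i^{-1}\,dt.$$

Take $\lambda=\sum_i\lambda_i\sigma_i^2/\|\sigma\|_2^2$. The Cauchy–Schwarz inequality $\sum_i\Lambda_i^{-1}\ge\|\sigma\|_1^2/\sum_i\sigma_i^2\Lambda_i$ completes the proof. ∎

*Proof of Theorem 2.* For $p<p'\le1$ and $\sigma\in\mathcal C_p(r)$,

$$\nu_{p'}(\sigma)\ge\nu_{p'}(\sigma)-\sigma_r^{p'-p}\nu_p(\sigma)=\sum_i\sigma_i^p\big|\sigma_i^{p'-p}-\sigma_r^{p'-p}\big|.\tag{16}$$

Taking $p'=1$ gives $\|\sigma\|_1\le2\sqrt r\|\sigma\|_2$. By Proposition 1, $4r\le\kappa_p(r)\le16r$. Adding rows shrinks the kernel, so we may assume that $\epsilon$ is small and that $m\le17rn$.

We record three estimates. First, Theorem 1 for fixed data, together with (3), gives

$$|e(\sigma,a)-e(\sigma',a)|\le C\|\sigma-\sigma'\|_\#\qquad(a\le17r),\tag{17}$$

with an absolute constant $C$.

Second, a normalized $\sigma\in\mathcal C_p(r)$ has $\sum_{i>r}\sigma_i^p\le\sum_{i\le r}\sigma_i^p\le r$. So $\sigma_i\le(2r/i)^{1/p}$, and

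$$\|(\sigma_i)_{i>Nr}\|_\#\le2r\,(2/N)^{1/p-1}\qquad(N\ge2).\tag{18}$$

Deleting these entries keeps $\sigma$ in $\mathcal C_p(r)$.

Third, fix $\epsilon_0>0$ and $N$. Suppose $e(\cdot,a)\ge\epsilon_0r$ on a set $\mathcal S$ of normalized spectra with at most $Nr$ nonzero entries. Then, for $m=\lfloor an\rfloor$, w.h.p.

$$\|\mathcal A(W)\|_2\ge\tfrac12\epsilon_0r\sqrt n\qquad\text{whenever }s(W)\in\mathcal S.\tag{19}$$

Indeed, $\mathcal S$ has a sufficiently fine net of size $e^{O(r)}$. By Theorem 1 and concentration, each net point fails with probability $e^{-\Omega(rn)}$. Inequality (3) extends the bound to all of $\mathcal S$.

**Claim.** For each $\delta\in(0,1)$ there are $\epsilon_0>0$ and $N'$, depending only on $p$ and $\delta$, with the following property. Let $r\le a\le17r$, and suppose some normalized $\sigma\in\mathcal C_p(r)$ has $e(\sigma,a)\le\epsilon_0r$. Then, for $m=\lfloor an/(1+\delta)^2\rfloor$, the kernel w.h.p. contains a matrix $W$ of rank at most $N'r$ with $\nu_p(s(W))>0$.

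To prove the claim, choose $\epsilon_0$ with $36(5\epsilon_0)^p<(1+\delta)^p-1$. By (17) and (18), we may truncate and renormalize $\sigma$ so that it has at most $Nr$ nonzero entries and $e(\sigma,a)\le2\epsilon_0r$. By (15), w.h.p. there is $W_0\in\mathcal O(\sigma^\delta)$ with $\|\mathcal A(W_0)\|_2\le5\epsilon_0r\sqrt n$.

On the matrices supported on the first $36r$ rows, $\mathcal A$ acts as an $m\times36rn$ Gaussian matrix. Its least singular value is w.h.p. at least $\sqrt{rn}$. So there is $Y$ of rank at most $36r$ with $\mathcal A(Y)=\mathcal A(W_0)$ and $\|Y\|_F\le5\epsilon_0\sqrt r$. By Hölder's inequality, $\|Y\|_p^p\le36(5\epsilon_0)^pr$.

The function $(x+\delta)^p-x^p$ is convex and decreasing, and the first $r$ entries of $\sigma$ have mean at most $1$. Therefore $\nu_p(\sigma^\delta)\ge\big((1+\delta)^p-1\big)r$. By Lemma 1, $W=W_0-Y$ proves the claim.

**Failure.** Take $a=(1-\epsilon/2)\kappa_p(r)$ and a normalized $\sigma\in\mathcal C_p(r)$ with $\kappa(\sigma)>a$. Then $e(\sigma,a)=0$. Apply the claim with $(1+\delta)^2(1-\epsilon)<1-\epsilon/2$.

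Let $X$ be the best rank-$r$ approximation of the resulting $W$. The matrix $X-W$ has the same measurements as $X$ and a strictly smaller quasi-norm.

**Success.** Take $a=(1+\epsilon)\kappa_p(r)$ and $\delta$ with $(1+\delta)^2<1+\epsilon$. Let $\epsilon_0$ and $N'$ be as in the claim. We show that, for every $r$, all normalized $\sigma\in\mathcal C_p(r)$ satisfy $e(\sigma,a)>\epsilon_0r$.

Suppose not. Keep that $r$ and $\sigma$ fixed, and let $n\to\infty$. Put $a'=a/(1+\delta)^2>\kappa_p(r)$. The continuous function $e(\cdot,a')$ is positive on the compact set of normalized spectra in $\mathcal C_p(r)$ with at most $N'r$ nonzero entries. So (19) excludes the kernel element that the claim supplies, a contradiction.

Now let $W$ have a normalized spectrum in $\mathcal C_p(r)$. Split it as $W_1+W_2$ after the first $Nr$ singular values. By (19), (3) and (18), w.h.p. all such $W$ satisfy

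$$\|\mathcal A(W)\|_2\ge\tfrac12\epsilon_0\sqrt{rn}\,\|W_1\|_F-2Cr\sqrt n\,(2/N)^{1/p-1}.$$

The right side is positive for large fixed $N$. Thus (2) holds. ∎

*Proof of Corollary 1.* Repeating each entry $j$ times maps $\mathcal C_p(r)$ into $\mathcal C_p(jr)$ and multiplies $\kappa$ by $j$. So $\kappa_p(jr)\ge j\kappa_p(r)$. Since $\kappa_p$ is also nondecreasing, $\kappa_p(r)/r$ converges to its supremum $c_p\le16$. The formula for $r_p^*$ follows from Theorem 2.

Apply Proposition 1 to the spectrum with $r$ entries equal to $1$ and $jr$ entries equal to $j^{-1/p}$, for rational $j\ge1$. This gives

$$c_p\ge2\,\frac{(1+j^{1-1/p})^2}{1+j^{1-2/p}}.$$

At $j=1$ the right side equals $4$ and has logarithmic derivative $1/2$. Hence $c_p>4$.

Next we show that for each $\eta\in(0,1)$ there is $\epsilon_1>0$ such that, for normalized $\sigma$,

$$\|(\sigma_i)_{i>(2+\eta)r}\|_\#\le\epsilon_1r\quad\Longrightarrow\quad\kappa(\sigma)\le(4+3\eta)r.\tag{20}$$

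Take $a=(4+3\eta)r$ and a $t$-net of the unit matrices of rank at most $(2+\eta)r$. The net has at most $(9/t)^{(2n+1)(2+\eta)r}$ points. Each of them has residual below $Ct\sqrt m$ with probability at most $(C't)^m$. For small $t$, a union bound, (3) and Theorem 1 bound $e(\cdot,a)/r$ away from zero on normalized spectra of that rank. Then (17) gives (20).

By (18) with $N=2+\eta$, the hypothesis of (20) holds throughout $\mathcal C_p(r)$ when $p$ is small. Hence $c_p\to4$.

Finally, let $p<p'<1$. Choose normalized $\sigma\in\mathcal C_p(r)$ with $\kappa(\sigma)/r\to c_p$ as $r\to\infty$. Suppose that $\nu_{p'}(\sigma)=o(r)$ along a subsequence, on which we may assume that $\sigma_r\le1$ converges.

- If $\sigma_r\to0$, then $\|(\sigma_i)_{i>r}\|_\#=o(r)$.
- Otherwise, by (16), for each fixed $t>0$ the entries outside $[(1-t)\sigma_r,(1+t)\sigma_r]$ contribute $o(r)$ to $\sum_i\sigma_i^p$. Since $\nu_p\ge0$, at most $\big(\frac{1+t}{1-t}\big)^pr+o(r)$ entries after the $r$th lie in this interval. The entries that follow them have $\#$-norm $o(r)$.

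In both cases, (20) contradicts $c_p>4$. So $\nu_{p'}(\sigma)\ge\epsilon_2r$ for some $\epsilon_2\in(0,1)$ and all large $r$.

Since $\sigma_i\le\sqrt2$ for $i\ge r/2$, it follows that $\sigma\in\mathcal C_{p'}(r-\lfloor\epsilon_2r/3\rfloor)$. Therefore $c_p\le(1-\epsilon_2/3)c_{p'}$. The last assertion follows from $r_1^*\le r_{p'}^*$. ∎

## 4. Conclusion

For square Gaussian measurements and ranks $o(n)$, the null space condition of $p$SNM has a sharp threshold, given by Definition 1. It determines the largest uniformly recoverable rank, and it shows that every decrease of $p$ increases that rank by a constant factor.

The results concern the global minimizer of (1), and the constant $c_p$ is given variationally rather than in closed form. The embedding in the proof of Theorem 1 relies on the two dimensions being equal, and Lemma 6 relies on $r=o(n)$. Other aspect ratios and ranks proportional to $n$ are not covered.
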